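# Private effects in panels with latent spillover networks and unit roots: uniform inference and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a common slope, the private effect, in a panel of $N$ units and $T$ periods with a latent sparse spillover network that may change at unknown common dates. Suppose that degrees are bounded, the covariates are strictly exogenous unit-root series with no sparse cointegrating relation, and the errors have short memory and are independent across units and equations. A filtered estimator then has the oracle $\sqrt{NT}$ normal limit, uniformly over link strengths and break sizes, whenever $N$ is below $T^3$ by a logarithmic factor. The exponent 3 is sharp over this class. For driftless Gaussian random walks it rises to 4, which is sharp conditionally on the covariates. If the private regressor has its own stochastic trend, the minimax rate is $N^{-1/2}T^{-1}+T^{-3/2}$ up to logarithms. Finally, under i.i.d. Gaussian errors, one convex program bounds the minimax risk from both sides for every covariate matrix. The two bounds differ by logarithms, a factor of the degree, and a logarithmic change in the degree.

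## 1 Introduction

Since Coe and Helpman (1995), productivity has been related to domestic and foreign R&D stocks, which are trending series. The channels of spillover are seldom observed. Manresa (2016) therefore estimates a sparse network from panel data, and Okui, Sun and Wang (2025, henceforth OSW) let that network change at an unknown date. A central parameter in these models is the private effect of a regressor that does not spill over, such as human capital. How precisely can it be learned when the network is unknown?

Three difficulties arise. First, each unit's links are learned from only $T$ observations. The usual bound on the bias of double machine learning is then of order $(\log N)/T$, which is negligible against $(NT)^{-1/2}$ only if $N$ is much smaller than $T$. Second, weak links cannot be selected. OSW obtain a $\sqrt{NT}$ limit for $T>N$ by assuming that every link is selected, and their Remark 3 notes that the result is not uniform (compare Leeb and Pötscher, 2005). Third, their covariates must be weakly dependent, and they leave unit roots as an open problem.

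We show that unit roots resolve the first two difficulties. A link to an integrated covariate can escape detection only if its coefficient is of order $1/T$, up to logarithms. Such a link contaminates mainly the lowest frequencies, and these can be discarded at no first-order cost.

The table gives the resulting minimax rates, up to logarithms, for bounded degrees, strictly exogenous covariates, and errors independent across units and equations (Theorems 1 and 2).

| Spillover covariates | Own variation of the private regressor | Minimax rate | Oracle rate attainable up to |
|---|---|---|---|
| I(1) without sparse cointegration, worst case | stationary | $(NT)^{-1/2}+T^{-2}$ | $N\approx T^3$ |
| Independent driftless Gaussian random walks, conditional risk | stationary | $(NT)^{-1/2}+T^{-5/2}$ | $N\approx T^4$ |
| Either of these | I(1) | $N^{-1/2}T^{-1}+T^{-3/2}$ | $N\approx T$ |

In the first two rows, below the stated limit on $N$, the estimator has the oracle influence function and gives uniformly valid confidence intervals. It requires neither a minimum link strength nor a minimum break size.

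We then drop all assumptions on the covariates. Under i.i.d. Gaussian errors, Theorem 3 reduces the minimax problem to a convex program in finite samples. For independent Gaussian covariates whose covariance eigenvalues are those of an I($d$) process, $d>0$, and for polylogarithmic degrees, it places the frontier at $N\approx T^{\max(4d,2)}$.

The paper relates to three literatures. The first concerns inference with many controls (Belloni et al., 2014; Chernozhukov et al., 2018; Cai and Guo, 2017) and latent networks (see also Juodis et al., 2026). Here $N$ separate sparse regressions contribute biases that do not average out. Our problem is also one of estimating a noise covariance, which Tan et al. (2022) study in multi-task regression under proportional asymptotics.

The second concerns regressions with many integrated variables. Mei and Shi (2024) derive restricted eigenvalue bounds, and our Lemma 1 uses their reduction to the lowest frequencies. Gao et al. (2024) debias the Lasso, and Gonzalo and Pitarakis (2025) and Chen et al. (2026) study penalized estimation under cointegration. These papers treat a single equation.

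The third supplies tools. Our filter is related to differencing in partially linear models (Yatchew, 1997) and to the split-panel jackknife (Dhaene and Jochmans, 2015). The standard error follows Ibragimov and Müller (2010). The convex program combines quadratic unbiased estimation (Rao, 1971) with optimized bias–variance trade-offs (Donoho, 1994; Javanmard and Montanari, 2014). The lower bounds use soft covering (Wyner, 1975), moment matching (Lepski et al., 1999), and the imitation of Gaussian noise by jumps (Jacod and Reiss, 2014).

Section 2 gives the model and Section 3 the estimator. Section 4 states its properties and the matching lower bounds. Section 5 treats arbitrary covariates, and Section 6 concludes. Proofs are in the appendix.

## 2 Econometric model

Let $x_t=(x_{1t},\dots,x_{Nt})'$. For $i\le N$ and $t\le T$,
$$
y_{it}=\alpha_{it}+x_t'\gamma_{it}+\delta z_{it}+u_{it},\qquad z_{it}=\eta_{it}+x_t'\nu_{it}+e_{it}. \tag{2.1}
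$$
The target is $\delta$. Each of the vectors $\gamma_{it}$ and $\nu_{it}$ has at most $s$ nonzero entries. The coefficients $(\alpha_{it},\gamma_{it},\eta_{it},\nu_{it})$ are constant in $t$, except at no more than $K$ dates that are common to all units. With $K=1$, this contains equations (2.2) and (3.3) of OSW.

For a stationary series $v_{it}$, we distinguish two cases.

- **Case S:** $e_{it}=v_{it}$. The private regressor is stationary, or is cointegrated with a few spillover covariates.
- **Case I:** $e_{it}=\sum_{r=1}^t v_{ir}$. The private regressor has its own stochastic trend. The benchmark rate is then $\sqrt N\,T$, as in Phillips and Moon (1999).

Unless stated otherwise, probabilities are conditional on the covariates and the coefficients. As with fixed effects, the network may therefore depend on the covariate paths.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_1$ for the $\ell_1$ norm. The matrix $X$ has rows $x_t'$ and columns $x_j$. On a given stretch of time, $\Delta$ takes first differences, $M$ removes the mean, and $M_1$ removes the mean and a linear trend. Throughout, $L=\lceil\log(NT)\rceil$.

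## 3 Estimation method

Let $n$ be the largest multiple of $2L$ with $(L+2)n\le T$. Cut the first $(L+2)n$ periods into consecutive blocks of length $n$.

To define the filter, let $a_0,a_1\in\mathbb R^{2L}$ be the unit vectors proportional to $(1,\dots,1)'$ and to $(-1,\dots,-1,1,\dots,1)'$, the latter with $L$ entries of each sign. Put
$$
A_0=I-a_0a_0'-\frac{4L^2-1}{2L^2+1}\,a_1a_1',\qquad A=I_{n/(2L)}\otimes A_0 . \tag{3.1}
$$
The matrix $A$ annihilates vectors that are constant on each window of length $2L$. It satisfies $\|A\|\le1$ and $\operatorname{rank}(A-I)=n/L$.

The last term in (3.1) cancels the expected contribution of a random walk. For $\Lambda=(\min(t,t'))_{t,t'\le 2L}$, direct summation gives $\operatorname{tr}\{(I-a_0a_0')\Lambda\}=(4L^2-1)/6$ and $a_1'\Lambda a_1=(2L^2+1)/6$. Hence
$$
\operatorname{tr}(A_0\Lambda)=0. \tag{3.2}
$$

**Algorithm 1.** Perform Steps 1 and 2 for $b=3,\dots,L+2$.

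**Step 1.** For each unit, compute pilot estimates on block $b-2$ by best-subset least squares.

- In Case S, regress $y_i$ on a constant and $2s$ covariates to get $\hat\pi_i$. Regress $z_i$ on a constant and $s$ covariates to get $\hat\nu_i$.
- In Case I, regress $y_i$ on a constant, $z_i$ and $s$ covariates to get the covariate coefficients $\hat\gamma_i$. Regress $\Delta z_i$ on $s$ columns of $\Delta X$ to get $\hat\nu_i$.

**Step 2.** On block $b$, set $f_i=z_i-X\hat\nu_i$ and compute
$$
\hat\delta_b=\frac{\sum_i(y_i-X\hat\pi_i)'Af_i}{\sum_i f_i'Af_i}\quad\text{(Case S)},\qquad
\hat\delta_b=\frac{\sum_i(y_i-X\hat\gamma_i)'M_1f_i}{\sum_i z_i'M_1f_i}\quad\text{(Case I)}.
$$

**Step 3.** Discard the $3K$ largest and the $3K$ smallest values of $\hat\delta_b$. Let $\hat\delta$ be the mean of the rest, and let $\widehat{\mathrm{se}}^{\,2}=(L-6K)^{-2}\sum(\hat\delta_b-\hat\delta)^2$, summed over the retained blocks.

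**Remark 1.** Only the upper bounds $s$ and $K$ are needed, and no break date is estimated. Step 1 takes polynomial time for fixed $s$. The proof uses the pilots only through the error bounds (A.2) and (A.4), so any pilot computed from the same data and satisfying those bounds can be substituted.

## 4 Asymptotic properties

### 4.1 Uniform inference on the private effect

The constants $C>1$ and $\rho\in(0,1)$ below do not depend on $N$ or $T$.

**Assumption 1 (Dimensions and parameters).** The numbers $s$ and $K$ are fixed, $T^{1/C}\le N\le T^C$, and $|\delta|\le C$. In Case I, also $|\nu_{it}|_1\le C$.

**Assumption 2 (Errors).** We have $u_{it}=\sum_{k\ge0}\psi_{ik}\varepsilon_{i,t-k}$ and $v_{it}=\sum_{k\ge0}\tilde\psi_{ik}\tilde\varepsilon_{i,t-k}$, with $|\psi_{ik}|+|\tilde\psi_{ik}|\le C\rho^k$ and both spectral densities at least $1/C$. All innovations are mutually independent, with mean zero, variance one, and sub-Gaussian norm at most $C$.

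**Assumption 3 (Covariates).** On every block:

(i) $\|\Delta x_j\|^2\le Cn$ and $\|M_1x_j\|^2\le Cn^2L$ for all $j$;

(ii) $\|MXh\|^2\ge n^2\|h\|^2/(CL)$ and $\|\Delta Xh\|^2\ge n\|h\|^2/C$ for all $4s$-sparse $h$.

Assumption 1 puts no lower bound on links or breaks. Assumption 2 permits unit-specific serial correlation. Unlike the corresponding condition of OSW, it makes the two errors independent of each other. Because it is conditional on $X$, it imposes strict exogeneity. Assumption 3 says that every sparse combination of covariates behaves like an I(1) series. The next lemma shows that it allows drifts, common factors and heterogeneous dynamics.

**Lemma 1.** *Let Assumption 1 hold, and let the increments $\Delta x_{jt}$ be jointly Gaussian with bounded means that do not depend on $t$. Suppose that the covariance matrix of all increments has eigenvalues bounded away from zero, and that the covariance matrix of each $\Delta x_j$ has uniformly bounded eigenvalues. Then Assumption 3 holds with probability tending to one.*

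*Define $\omega=\max|x_j'Ax_k|/n$, with the maximum over $j$, $k$ and all blocks. If the vectors $\Delta x_t$ are also i.i.d. with mean zero, then $\omega\le C'L^3T^{-1/2}$ with probability tending to one, for a constant $C'$.*

Let $\bar\sigma^2=N^{-1}\sum_iEv_{it}^2$ and
$$
V=\bar\sigma^{-4}\,N^{-1}\sum_i\sum_{k\in\mathbb Z}E(u_{i0}u_{ik})\,E(v_{i0}v_{ik}).
$$
By Parseval's identity, $V$ is bounded and bounded away from zero.

**Theorem 1.** *The following hold along every sequence of models that satisfies Assumptions 1–3, as $T\to\infty$.*

*(a) In Case S, $\omega=O(L^2)$ and*
$$
\sqrt{NT}(\hat\delta-\delta)=\frac{1}{\bar\sigma^2\sqrt{NT}}\sum_{i,t}u_{it}e_{it}+o_p(1)+O_p\!\Big(\sqrt{NT}\,\frac{L^4\omega}{T^2}\Big). \tag{4.1}
$$
*Suppose that $NL^{12}/T^3\to0$, or that $\omega=O(L^3T^{-1/2})$ and $NL^{14}/T^4\to0$. Then*
$$
\sqrt{NT/V}\,(\hat\delta-\delta)\to_d\mathcal N(0,1),\qquad (\hat\delta-\delta)/\widehat{\mathrm{se}}\to_d\mathcal N(0,1).
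$$

*(b) In Case I, $\hat\delta-\delta=O_p\{L^5(N^{-1/2}T^{-1}+T^{-3/2})\}$.*

Since the sequence is arbitrary, the usual interval in part (a) has correct asymptotic coverage uniformly over networks, break dates and break sizes. The leading term of (4.1) is the one that OSW obtain under their selection condition. With i.i.d. Gaussian errors, $V=\sigma_u^2/\sigma_e^2$, which is the information bound in the submodel with no links at all.

### 4.2 Lower bounds

We now show that none of the powers of $T$ can be improved. Let $\Theta$ consist of the models (2.1) that have no break, zero intercepts, $s=2$, coefficients in $[-1,1]$, and independent i.i.d. Gaussian arrays $u_{it}$ and $v_{it}$ with variances in $[1/2,1]$.

**Theorem 2.** *Let the covariate series be mutually independent, and consider three settings.*

*(a) Case S. The first $\lfloor N/2\rfloor$ covariates are standard Gaussian random walks. The others are such walks plus independent standard Gaussian white noise. Put $r=(NT)^{-1/2}+T^{-2}$.*

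*(b) Case S. All covariates are standard Gaussian random walks. Put $r=(NT)^{-1/2}+T^{-5/2}$.*

*(c) Case I. All covariates are standard Gaussian random walks. Put $r=N^{-1/2}T^{-1}+T^{-3/2}$.*

*For each $\epsilon>0$ there is $c>0$ such that, for all $N,T\ge2$, with probability at least $1-\epsilon$ over $X$,*
$$
\inf_{\tilde\delta}\ \sup_{\Theta}\ P\big(|\tilde\delta-\delta|\ge cr\mid X\big)\ge \tfrac12-\epsilon .
$$
*In (a) and (c), the inequality also holds unconditionally, with nonrandom networks.*

All three designs satisfy Lemma 1, so Theorems 1 and 2 together give the table in the introduction. Uniform $\sqrt{NT}$-consistency is impossible in (a) when $N/T^3\to\infty$, and in (b) when $N/T^4\to\infty$. In (c), the panel cointegration rate $\sqrt N\,T$ is lost as soon as $N/T\to\infty$.

## 5 Arbitrary covariates

Assumption 3 excludes sparse cointegration among the covariates, as well as other orders of integration. We now let $X$ be any fixed $T\times p$ matrix. Its columns may include a constant and interactions with regime indicators. Consider
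$$
y_i=X\gamma_i+\delta z_i+u_i,\qquad z_i=X\nu_i+e_i,
$$
with mutually independent $u_i\sim\mathcal N(0,\sigma_u^2I)$ and $e_i\sim\mathcal N(0,\sigma_e^2I)$. Let $\mathcal R_s(X)$ be the minimax value of $E|\tilde\delta-\delta|$ over $s$-sparse $\gamma_i$ and $\nu_i$, $|\delta|\le1$, and $\sigma_u^2,\sigma_e^2\in[1/2,2]$.

The set $U_k=\{Xh: h\text{ is }k\text{-sparse},\ \|Xh\|\le1\}$ contains the sparse signals that are too weak to be detected reliably from one unit. For $T\times T$ matrices $B$, define
$$
\beta_k(B)=\sup_{\mu,\tilde\mu\in U_k}\mu'B\tilde\mu,\qquad
R_k(X)=\min_{\operatorname{tr}B=1}\Big\{\frac{\|B\|_F}{\sqrt N}+\beta_k(B)\Big\}. \tag{5.1}
$$

**Theorem 3.** *Let $D=\lceil\log_2N\rceil+6$. There is an absolute constant $C$ such that, for all $N,T,p,s\ge1$ and every $X$,*
$$
\frac{R_{\lfloor s/(2D)\rfloor}(X)}{256\,D}\ \le\ \mathcal R_s(X)\ \le\ C\,s\log(2p)\,R_{4s}(X).
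$$

The upper bound is attained by a ratio of bilinear forms in residuals, weighted by the solution of (5.1). The lower bound shows that, up to the stated factors, no other use of the data does better. We make no claim that this estimator is fast to compute for growing $s$.

**Remark 2.** Taking $B\propto\Delta'\Delta$ gives $R_k(X)\le C\{(NT)^{-1/2}+\mathrm{DW}_k/T\}$ for $T\ge2$. Here $\mathrm{DW}_k=\sup_{\mu\in U_k}\|\Delta\mu\|^2$ is the largest Durbin–Watson ratio of a sparse combination of covariates. This is the sense in which persistence helps.

**Corollary 1.** *Let $p=N$, with $T^{1/C}\le N\le T^C$ and $2D\le s\le L^C$. Let the columns of $X$ be i.i.d. $\mathcal N(0,\Sigma)$, where the eigenvalues of $\Sigma$ satisfy $\lambda_k\asymp(T/k)^{2d}$ uniformly in $k\le T$, for a fixed $d>0$. With probability tending to one, $\mathcal R_s(X)$ equals*
$$
(NT)^{-1/2}+T^{-1/2-\max(2d,1)}
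$$
*up to powers of $L$.*

## 6 Conclusion

Under our assumptions, unit roots in the spillover covariates permit oracle inference on the private effect in panels far wider than they are long. Neither link selection nor break dating is needed. The gain ends at $N\approx T^3$ in general and at $N\approx T^4$ for driftless Gaussian random walks. When the private regressor has its own trend, the faster oracle rate survives only up to $N\approx T$.

Several questions remain. We have not optimized the logarithms or studied finite-sample tuning. Theorem 2(b) uses networks that depend on the covariate paths, and nonrandom networks might allow a larger $N$. Endogenous covariates and cross-sectionally dependent errors lie outside the analysis.

# Appendix

The symbol $\lesssim$ hides constants that do not depend on $N$ or $T$, and "w.p.a.1" means with probability approaching one. Under Assumption 1, $L\asymp\log T$ and $n\asymp T/L$. Standard inequalities are collected in Appendix E.

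## A Proof of Theorem 1

Call block $b$ *clean* if the coefficients are constant over blocks $b-2$, $b-1$ and $b$. At most $3K$ blocks are not clean. Every retained estimate therefore lies between the smallest and the largest clean estimate. The retained and clean sets differ by at most $9K$ blocks.

We will use the following bound. Let $w_i$ be $u_i$ or $v_i$ on block $b$. Let $q_i$ be a vector determined by unit $i$'s innovations up to the end of block $b-2$, with $\|q_i\|\le\bar q$. Then
$$
E\Big(\sum_iq_i'w_i\Big)^2\lesssim N\bar q^2. \tag{A.1}
$$
To see this, split $w_i$ into the part generated by later innovations and a remainder. The first part gives independent mean-zero terms with variance $O(\bar q^2)$. The remainder contributes $O(N^2\bar q^2n\rho^{2n})=o(\bar q^2)$.

Below we bound the pilot errors simultaneously over units and clean blocks, w.p.a.1. When applying (A.1), we replace any pilot error that violates its bound by zero. This preserves measurability and changes nothing w.p.a.1.

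### A.1 Case S

**Pilot errors.** The reduced form for $y_i$ has the $2s$-sparse coefficient $\pi_i=\gamma_i+\delta\nu_i$ and the error $u_i+\delta e_i$. Comparing the least squares criterion at $\hat\pi_i$ and at $\pi_i$ gives
$$
\|MX(\hat\pi_i-\pi_i)\|\le2\max_{|S|\le4s}\|P_{MX_S}(u_i+\delta e_i)\|,
$$
where $P$ denotes orthogonal projection. By Lemma E.1, the right side is $O(\sqrt L)$ for all units and clean blocks, w.p.a.1. The same argument applies to $\hat\nu_i$. Put $g_i=\nu_i-\hat\nu_i$ and $h_i=\pi_i-\hat\pi_i-\delta g_i$. Assumption 3(ii) yields
$$
|h_i|_1+|g_i|_1\lesssim L/n. \tag{A.2}
$$

**One block.** Since $A$ annihilates constants, on a clean block
$$
\hat\delta_b-\delta=\frac{\sum_i(u_i+Xh_i)'A(e_i+Xg_i)}{\sum_i(e_i+Xg_i)'A(e_i+Xg_i)}.
$$
On each window $A_0=MA_0M$. Lemma E.2 and Assumption 3(i) therefore give $\|Ax_j\|\lesssim L\sqrt n$ and $\omega\lesssim L^2$.

By (A.2), the vectors $AXh_i$ and $AXg_i$ have norm $O(L^2/\sqrt n)$. By (A.1), each sum that is linear in a pilot error has root mean square $O(\sqrt N L^2/\sqrt n)$. Each sum that is quadratic in the pilot errors is $O(Nn\bar B)$, where
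$$
\bar B=L^2\omega/n^2\asymp L^4\omega/T^2 .
$$

The matrix $A-I$ has bounded norm and rank $n/L$, so $Ee_i'Ae_i=nEe_{it}^2+O(n/L)$. Also $\operatorname{Var}(e_i'Ae_i)\lesssim n$. Hence the denominator is $Nn\bar\sigma^2\{1+O_p(1/L)\}$, uniformly over clean blocks.

Set $Z_b=\sqrt{Nn}(\hat\delta_b-\delta)$ and $\tilde S_b=\bar\sigma^{-2}(Nn)^{-1/2}\sum_iu_i'Ae_i$. We have shown that, uniformly over clean blocks,
$$
Z_b=(\tilde S_b+\xi_b)\{1+O_p(1/L)\},\qquad \max_b|\xi_b|=O_p\big(L^{5/2}/n+\sqrt{Nn}\,\bar B\big). \tag{A.3}
$$

**Aggregation.** Given $e_i$, the variable $u_i'Ae_i$ is centered and sub-Gaussian with scale $O(\|e_i\|)$. Thus $n^{-1/2}u_i'Ae_i$ and $\tilde S_b$ have bounded fourth moments. It follows that $\max_b|\tilde S_b|=O_p(L^{1/4})$ and $\sum_b|\tilde S_b|=O_p(L)$. By (A.3) and the comparison of the retained and clean sets,
$$
L^{-1/2}\sum_{\text{retained}}Z_b=L^{-1/2}\sum_{\text{clean}}\tilde S_b+o_p(1)+O_p(\sqrt{NT}\,\bar B).
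$$

Let $\mathbf A$ be the $T\times T$ block-diagonal matrix that equals $A$ on clean blocks and zero elsewhere. Then $\|\mathbf A-I\|_F^2=O(T/L)$. With full-sample vectors, $\sum_iu_i'(\mathbf A-I)e_i$ therefore has mean zero and variance $O(NT/L)$. Since $nL/T\to1$, expansion (4.1) follows.

Each of the two growth conditions gives $\sqrt{NT}\,\bar B\to0$. The variables $T^{-1/2}\sum_tu_{it}e_{it}$ are independent across $i$ and have bounded fourth moments. Their average variance is $\bar\sigma^4V+O(1/T)$. Lyapunov's theorem gives the first normal limit.

**Standard error.** Define $S_b$ like $\tilde S_b$, with $I$ in place of $A$. Since $E(S_b-\tilde S_b)^2=O(1/L)$, the preceding bounds imply
$$
NT\,\widehat{\mathrm{se}}^{\,2}=L^{-1}\sum_bS_b^2+o_p(1).
$$
Geometric decay of the autocovariances gives $ES_b^2=V+O(1/n)$ and $ES_bS_{b'}=O(1/n)$ for $b\ne b'$. Independence across units makes all fourth cumulants $O(1/N)$. Hence $\operatorname{Cov}(S_b^2,S_{b'}^2)=O(n^{-2}+N^{-1})$ for $b\neq b'$, while $\operatorname{Var}(S_b^2)=O(1)$. Chebyshev's inequality gives $NT\,\widehat{\mathrm{se}}^{\,2}=V+o_p(1)$. ∎

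### A.2 Case I

**Pilot errors.** All bounds in this step hold for all units and clean blocks, w.p.a.1. The least squares argument above, applied to differences, gives $|g_i|_1\lesssim\sqrt{L/n}$ for $g_i=\nu_i-\hat\nu_i$.

Let $d_i$ be the error in the pilot coefficient on $z_i$. Put $\tilde h_i=\hat\gamma_i-\gamma_i+d_i\nu_i$, which is $3s$-sparse. Conditioning on $e_i$ and applying the same argument to the spaces spanned by $MX_S$ and $Me_i$, we get
$$
\|M(X\tilde h_i+d_ie_i)\|\lesssim\sqrt L .
$$

Take $k=\lceil C_1L\rceil$ with $C_1$ large, and let $\Phi_k$ be as in Lemma E.2. Lemma E.1 gives $\|\Phi_k\Delta e_i\|\ge c\sqrt k$. It also bounds by $C\sqrt L$ the projection of this vector on the span of any $3s$ columns of $\Phi_k\Delta X$. Neither $c$ nor $C$ depends on $C_1$. By Lemma E.2, the distance from $Me_i$ to the span of any $3s$ columns of $MX$ is therefore at least
$$
\frac{n}{\pi k}\big(c\sqrt k-C\sqrt L\big)\gtrsim \frac n{\sqrt L}.
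$$
Thus $|d_i|\lesssim L/n$.

Lemmas E.1 and E.2 also give $\|Me_i\|\lesssim n\sqrt L$, so $\|MX\tilde h_i\|\lesssim L^{3/2}$. Put $h_i=\gamma_i-\hat\gamma_i$. Assumption 3(ii) and the bound on $\nu_i$ yield
$$
|h_i|_1\lesssim L^2/n,\qquad |g_i|_1\lesssim\sqrt{L/n}. \tag{A.4}
$$

**One block.** On a clean block,
$$
\hat\delta_b-\delta=\frac{\sum_i(u_i+Xh_i)'M_1(e_i+Xg_i)}{\sum_i(e_i+X\nu_i)'M_1(e_i+Xg_i)}.
$$
By Assumption 3(i),
$$
\|M_1Xh_i\|\lesssim L^{5/2},\qquad \|M_1Xg_i\|\lesssim L\sqrt n,\qquad \|M_1X\nu_i\|\lesssim n\sqrt L.
$$
By Lemma E.2, $M_1e_i$ is a linear function of $\Delta e_i$ with norm at most $n$. Thus (A.1) applies to it with an extra factor $n^2$.

In the denominator, $E\|M_1e_i\|^2\gtrsim n^2$, because $\operatorname{Cov}(Me_i)$ has two eigenvalues of that order and detrending removes only one direction. The variance of $\|M_1e_i\|^2$ is $O(n^4)$. The other terms sum to $O_p(\sqrt N n^2L+Nn^{3/2}L^{3/2})$, uniformly in $b$. So all clean denominators exceed $cNn^2$, w.p.a.1.

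In the numerator, the term that is quadratic in the pilot errors is $O(NL^{7/2}\sqrt n)$. The other three terms have root mean square $O(\sqrt N\,nL^{5/2})$. Therefore
$$
|\hat\delta-\delta|\le\max_{\text{clean}}|\hat\delta_b-\delta|=O_p\big(L^3N^{-1/2}n^{-1}+L^{7/2}n^{-3/2}\big).
$$
Substituting $n\asymp T/L$ proves (b). ∎

## B Proof of Theorem 2

In each setting we construct two priors, each with a fixed value of $\delta$. If the resulting data laws are within $2\epsilon$ in total variation, any estimator errs by at least half the gap in $\delta$ with probability at least $1/2-\epsilon$ under one of them. It suffices to treat the two terms of $r$ separately. Below, $c_0$ is a small constant.

For the first term, take no links and unit variances. Compare $\delta=0$ with $\delta$ equal to $c_0$ times that term. The Kullback–Leibler divergence is $N\delta^2E\|e_i\|^2/2=O(c_0^2)$.

For the second term, we first show that a randomly chosen neighbor looks like a fresh draw from a covariate distribution.

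### B.1 A covering bound

Let $I_1$ and $I_2$ be the first two consecutive groups of $N_0=\lfloor N/2\rfloor$ covariates, with laws $P_1$ and $P_2$. Let $Q_2$ be a centered Gaussian law, and put $\ell=dQ_2/dP_2$ and $Q=P_1\otimes Q_2$.

Independently, each unit picks $j\in I_1$ uniformly and picks $k\in I_2$ with probability proportional to $\ell(x_k)$. Its data $(y_i,z_i)$ then have the density $f(\cdot\mid x_j,x_k)$ of $\mathcal N(m(x_j,x_k),\Xi)$, where $m$ is linear. Define
$$
q=E_Qf,\qquad \tilde m=\Xi^{-1/2}m,\qquad t_0=E_Q\|\tilde m\|^2 .
$$

Given $X$, the units are i.i.d. with density $\tilde p/Z$, where
$$
\tilde p=N_0^{-2}\sum_{j\in I_1,\,k\in I_2}\ell(x_k)f(\cdot\mid x_j,x_k),\qquad Z=\int\tilde p .
$$
We have $E\tilde p=q$. At most a fraction $2/N_0$ of the pairs of summands share an index. So $\Gamma=\int(\tilde p-q)^2/q$ satisfies
$$
E\Gamma\le\frac2{N_0}\Big(E_{P_1\otimes P_2}\int\frac{\ell^2f^2}{q}-1\Big).
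$$

Let $\phi$ be the $\mathcal N(0,\Xi)$ density. Comparing Gaussian densities gives $\phi/q\le\det(I+\operatorname{Cov}_Q\tilde m)^{1/2}\le e^{t_0/2}$. Also $\int f^2/\phi=e^{\|\tilde m\|^2}$. For $t_0<1/4$, the Cauchy–Schwarz inequality gives
$$
E_{P_1\otimes P_2}\int\frac{\ell^2f^2}{q}\le e^{t_0/2}E_Q\big(\ell e^{\|\tilde m\|^2}\big)\le e^{t_0/2}(E_Q\ell^2)^{1/2}(1-4t_0)^{-1/4}.
$$

Suppose that, uniformly in $N$ and $T$,
$$
t_0=O(c_0^2),\qquad E_Q\ell^2=1+O(c_0^2). \tag{B.1}
$$
Then $NE\Gamma=O(c_0^2)$, so $N\Gamma=O(c_0^2/\epsilon)$ with probability at least $1-\epsilon/2$. Moreover, $(Z-1)^2\le\Gamma$ and $\chi^2(\tilde p/Z,q)\le\Gamma/Z^2$. The chi-square divergence of the $N$-fold products is at most $\exp(N\Gamma/Z^2)-1$. For small $c_0$, the data law is therefore within $\epsilon/2$ of $q^{\otimes N}$ in total variation on that event.

It remains to find two such constructions that satisfy (B.1), share the same $q$, and have different values of $\delta$.

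### B.2 The three settings

Let $\Lambda=(\min(t,t'))_{t,t'\le T}$, so that $\operatorname{tr}\Lambda\le T^2$ and $\|\Lambda^{-1}\|\le4$.

**Settings (a) and (b).** Take $Q_2=\mathcal N(0,\Lambda+\theta I)$, $\tau=c_0/T$ and $\delta_\pm=\pm\theta\tau^2$. Set
$$
m_\pm=\tau\begin{pmatrix}x_j+x_k\\ \pm(x_j-x_k)\end{pmatrix},\qquad
\Xi_\pm=\begin{pmatrix}1&\delta_\pm\\ \delta_\pm&1\end{pmatrix}\otimes I .
$$
These models belong to $\Theta$, with $\delta=\delta_\pm$, $\sigma_e^2=1$ and $\sigma_u^2=1-\delta_\pm^2$. Under $Q$, the off-diagonal block of $\operatorname{Cov}(m_\pm)$ is $\mp\theta\tau^2I$, which cancels that of $\Xi_\pm$. The diagonal blocks do not depend on the sign. Hence $q$ is the same for both signs. For $\theta\le1$ we have $t_0=O(c_0^2)$.

In (a), take $\theta=1$. Then $\ell\equiv1$, and the gap in $\delta$ is $2c_0^2T^{-2}$.

In (b), take $\theta=c_0T^{-1/2}$. The eigenvalues $\theta_1,\dots,\theta_T$ of $\theta\Lambda^{-1}$ are at most $4\theta$. A Gaussian integral gives
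$$
E_Q\ell^2=\prod_{t\le T}(1-3\theta_t^2-2\theta_t^3)^{-1/2}=1+O(c_0^2).
$$
The gap is $2c_0^3T^{-5/2}$.

**Setting (c).** Take $\ell\equiv1$ and $\tau=c_0/T$. Let $w_i$ be a standard Gaussian random walk and $u_i$ standard Gaussian white noise. For an angle $\varphi$, set
$$
y_i=\tau(x_j\cos\varphi+w_i\sin\varphi)+u_i,\qquad z_i=-x_j\sin\varphi+w_i\cos\varphi .
$$
This is (2.1) with
$$
e_i=w_i\cos\varphi,\qquad \delta=\tau\tan\varphi,\qquad \nu_{ij}=-\sin\varphi,\qquad \gamma_{ij}=\tau/\cos\varphi.
$$
Since $x_j$ and $w_i$ are i.i.d. Gaussian, $q$ does not depend on $\varphi$. Also
$$
t_0=\tau^2\operatorname{tr}\Lambda/\cos^2\varphi+T\tan^2\varphi .
$$
Compare $\varphi=0$ with $\tan\varphi=c_0T^{-1/2}$. Then (B.1) holds, and the gap is $c_0^2T^{-3/2}$.

In (a) and (c) the priors do not depend on $X$. Averaging over $X$ bounds the total variation distance between the joint laws by $2\epsilon$, which proves the unconditional claim. ∎

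## C Proofs of Theorem 3 and Corollary 1

Hidden constants in C.1 and C.2 are absolute.

### C.1 Upper bound

Let $B$ solve (5.1) for $k=4s$. Write $\beta=\beta_{4s}(B)$, $U=U_{4s}$ and $m=s\log(2p)$. Let $\mathcal S$ be the family of column sets of size at most $2s$, with projections $P_S$. We use exponential weights, as in Leung and Barron (2006):
$$
\hat\mu(v)=\sum_{S\in\mathcal S}\pi_SP_Sv,\qquad \pi_S\propto\exp(\|P_Sv\|^2/2).
$$

Let $v=\mu+w$ be $y_i$ or $z_i$, where $\mu$ is its mean, a combination of at most $2s$ columns. Put
$$
d_S=P_Sv-\mu,\qquad d=\sum_S\pi_Sd_S,\qquad G=\sum_S\pi_S\|d_S\|^2,\qquad \zeta=\sup_{\tilde\mu\in U}\tilde\mu'w.
$$
The entropy of $\pi$ is at most $\log|\mathcal S|$, so $\sum_S\pi_S\|w-d_S\|^2\le\|w\|^2+2\log|\mathcal S|$. Hence $G\le2\zeta\sqrt G+2\log|\mathcal S|$, which gives $G\le4\zeta^2+4\log|\mathcal S|$. By Lemma E.1, $EG^2\lesssim m^2$. Note also that $d\in\sqrt G\operatorname{conv}(U)$.

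Differentiation gives
$$
\nabla\hat\mu=\sum_S\pi_SP_S+\sum_S\pi_Sd_Sd_S'-dd' .
$$
Each $P_S$ is a sum of at most $2s$ matrices $\tilde\mu\tilde\mu'$ with $\tilde\mu\in U$. Therefore
$$
|\operatorname{tr}(B\nabla\hat\mu)|\le\beta(2s+2G). \tag{C.1}
$$

Now let $(v_1,v_2)$ be $(y_i,z_i)$ or $(z_i,z_i)$, with $\operatorname{Cov}(w_1,w_2)=\sigma_{12}I$. The residual product
$$
(v_1-\hat\mu(v_1))'B(v_2-\hat\mu(v_2))=(w_1-d_1)'B(w_2-d_2)
$$
has terms of three kinds.

- The term $w_1'Bw_2$ has mean $\sigma_{12}$ and variance $O(\|B\|_F^2)$.
- By Stein's identity and (C.1), $Ed_1'Bw_2=\sigma_{12}E\operatorname{tr}\{B\nabla\hat\mu(v_1)\}=O(m\beta)$. Since $|d_1'Bw_2|\le\sqrt{G_1}\sup_{\tilde\mu\in U}\tilde\mu'Bw_2$, Lemma E.1 bounds its second moment by $O(m^2\|B\|^2)$. The term $w_1'Bd_2$ is treated in the same way.
- The last term satisfies $|d_1'Bd_2|\le\beta\sqrt{G_1G_2}$.

The average $\hat\sigma_{12}$ of these products over the $N$ independent units thus has root mean squared error $O\{m(\beta+\|B\|_F/\sqrt N)\}=O(mR_{4s})$. We have $\delta=\sigma_{yz}/\sigma_{zz}$, with $\sigma_{zz}\ge1/2$ and $|\delta|\le1$. So $\hat\sigma_{yz}/\max(\hat\sigma_{zz},1/2)$ attains the bound. ∎

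### C.2 Lower bound

**Duality.** Let $k=\lfloor s/(2D)\rfloor$ and $R=R_k(X)$. Taking $B=I/T$ shows that $R\le2$. The objective in (5.1) is the support function of the symmetric compact convex set
$$
\operatorname{conv}\{\mu\tilde\mu':\mu,\tilde\mu\in U_k\}+\{W:\|W\|_F\le N^{-1/2}\}.
$$
By homogeneity, this function is at least $R\operatorname{tr}B$ for every $B$. So $RI$ belongs to the set. There is therefore a finitely supported law $\varpi$ on $U_k\times U_k$ such that
$$
H=E_\varpi\,\mu\tilde\mu'\quad\text{satisfies}\quad \|H\|\le1,\qquad\|RI-H\|_F\le N^{-1/2}. \tag{C.2}
$$

**A path of priors.** Let $\tau=\sqrt D/8$ and $\kappa=1/(64D)$. Bernstein's inequality states that $|g'(0)|\le(D/\tau)\sup_{[-\tau,\tau]}|g|$ for polynomials $g$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-\tau,\tau]$, of total variation at most $8\sqrt D$, such that
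$$
\int a^j\,\lambda(da)=\mathbf 1(j=1),\qquad 0\le j\le D .
$$
The measure $F=-\kappa\,\lambda\otimes\lambda$ has mass zero and total variation at most one.

For $\theta\in[0,1]$, draw a Poisson process of points $(a,\tilde a,\mu,\tilde\mu)$ with intensity $(|F|+\theta F)\otimes\varpi$. Let $\Pi_\theta$ be the law of the sum of the vectors $(a\mu,\tilde a\tilde\mu)\in\mathbb R^{2T}$. This is the prior for the mean of $(y_i,z_i)$. Let $\phi_\theta$ be the centered Gaussian density with covariance
$$
C_\theta=\begin{pmatrix}I&\theta\kappa H\\ \theta\kappa H'&I\end{pmatrix},
$$
and put $p_\theta=\Pi_\theta*\phi_\theta$.

**The path is almost constant.** Write $\partial_\mu$ and $\partial_{\tilde\mu}$ for derivatives in the directions $(\mu,0)$ and $(0,\tilde\mu)$. The heat equation gives $\partial_\theta\phi_\theta=\kappa E_\varpi\partial_\mu\partial_{\tilde\mu}\phi_\theta$. Since $F$ has mass zero, $\partial_\theta\Pi_\theta$ is the convolution of $\Pi_\theta$ with the image of $F\otimes\varpi$. Hence
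$$
\partial_\theta p_\theta=\kappa\,\Pi_\theta*E_\varpi\Big[\partial_\mu\partial_{\tilde\mu}\phi_\theta-\iint\phi_\theta\big(\cdot-(a\mu,\tilde a\tilde\mu)\big)\,\lambda(da)\,\lambda(d\tilde a)\Big].
$$

Expand the shifted density in its Hermite series. The term of order $j$ is a homogeneous polynomial of degree $j$ in $(a,\tilde a)$. Among the terms with $j\le D$, only the monomial $a\tilde a$ survives integration. Its coefficient is $\partial_\mu\partial_{\tilde\mu}\phi_\theta$, so it cancels the first term in the bracket.

For the shift $v=(a\mu,\tilde a\tilde\mu)$ we have $\|C_\theta^{-1/2}v\|^2\le4\tau^2=D/16$. A term of order $j>D$ therefore has $L^1$ norm at most
$$
\frac{\|C_\theta^{-1/2}v\|^j}{\sqrt{j!}}\le\Big(\frac{eD}{16j}\Big)^{j/2}\le2^{-j}.
$$
Summing over $j>D$ and integrating over $\theta$ gives $\|p_1-p_0\|_{L^1}\le2^{-D}$. The $N$-fold products are thus within $1/128$ in total variation.

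**Return to the model.** The density $p_0$ is a mixture of models with $\delta=0$. In $p_1$, replace $H$ by $RI$. This gives a mixture of models with $\delta=\kappa R$, $\sigma_e^2=1$ and $\sigma_u^2=1-\delta^2$.

By (C.2), the Kullback–Leibler divergence between the two Gaussian noise laws is at most $4\kappa^2/N$, and convolution with $\Pi_1$ cannot increase it. By Pinsker's inequality, the replacement moves the $N$-fold product by at most $\sqrt2\kappa$ in total variation.

Under either prior, the probability that some unit receives more than $D$ Poisson points is at most $N/(D+1)!\le1/64$. Otherwise both means are combinations of at most $kD$ columns. Then $\nu_i$ and $\gamma_i$ are $2kD$-sparse, and hence $s$-sparse.

Condition both priors on this event. The resulting data laws are within $1/2$ in total variation. Le Cam's inequality gives $\mathcal R_s(X)\ge\kappa R/4$. ∎

### C.3 Proof of Corollary 1

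Work in the eigenbasis of $\Sigma$, and write $X=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Put $T_d=T^{\max(2d,1)}$. All bounds below hold w.p.a.1.

**Lower bound.** If $\operatorname{tr}B=1$, then $\|B\|_F\ge T^{-1/2}$. So $R_1\ge(NT)^{-1/2}$, which suffices when $N<4T$.

If $N\ge4T$, Lemma E.3 gives $XX'\succeq cNI$. Hence $\|X'BX\|_F\gtrsim NT^{-1/2}$, and some entry of $X'BX$ has absolute value at least $cT^{-1/2}$. By Lemma E.1, $\max_j\|x_j\|^2\lesssim L\operatorname{tr}\Sigma\lesssim L^2T_d$. Therefore $R_1\gtrsim T^{-1/2}/(L^2T_d)$.

**Upper bound.** Let $P_{\rm hi}$ project on the coordinates $k>T/2$, and let $P_{\rm lo}$ project on the coordinates $\epsilon T<k\le2\epsilon T$. Choose $a$ so that $\operatorname{tr}\{(P_{\rm hi}-aP_{\rm lo})\Sigma\}=0$. Then $a\operatorname{tr}P_{\rm lo}\lesssim\epsilon^{2d}T$, which is below $T/4$ for a small fixed $\epsilon$.

Let $B$ be $P_{\rm hi}-aP_{\rm lo}$, normalized to have trace one. Both $\|B\|_F$ and $\|\Sigma^{1/2}B\Sigma^{1/2}\|_F$ are $O(T^{-1/2})$. Every $x_j'Bx_k$ has mean zero, so Lemma E.1 gives $\max_{j,k}|x_j'Bx_k|\lesssim LT^{-1/2}$.

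Take $r=\lceil C_1sL\rceil$ with $C_1$ large if $d>1/2$, and $r=T$ otherwise. Apply Lemma E.3 to the first $r$ rows of $Z$, with a union bound over supports. For all $4s$-sparse $h$,
$$
\|Xh\|^2\ge r\lambda_r\|h\|^2/4\ge T_dL^{-C'}\|h\|^2 .
$$
Thus $\beta_{4s}(B)\le L^{C''}T^{-1/2}/T_d$. Theorem 3 completes the proof. ∎

## D Proof of Lemma 1

Assumption 3(i) follows from Lemmas E.1 and E.2 and a union bound, because $M_1$ removes the drift.

For part (ii), fix a block, a unit vector $h$, and $k\in\{\lceil C_1L\rceil,\,n-1\}$. The Gaussian vector $\Phi_k\Delta Xh$ has covariance at least $cI_k$, so its density is at most $C^k$. A ball of radius $2c_1\sqrt k$ has volume at most $(Cc_1)^k$. For small $c_1$, therefore,
$$
P\big(\|\Phi_k\Delta Xh\|\le2c_1\sqrt k\big)\le e^{-k}.
$$

The $4s$-sparse unit vectors have a $1/n$-net, built support by support, with at most $(3nN)^{4s}$ elements. For large $C_1$, a union bound covers this net and all blocks. By part (i), moving to the nearest net point changes the norm by $O(n^{-1/2})$. Hence $\|\Phi_k\Delta Xh\|\ge c_1\sqrt k$ for all such $h$, w.p.a.1. The choice $k=n-1$ gives the second inequality in (ii). The other choice and Lemma E.2 give the first.

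Finally, suppose that the increments are i.i.d. with mean zero. Then $x_j'Ax_k=(\Delta x_j)'W\Delta x_k$ for a fixed matrix $W$ with $\|W\|\lesssim L^2$. Its mean is zero by (3.2). Lemma E.1 gives $\max|x_j'Ax_k|\lesssim L^2\sqrt{nL}$, w.p.a.1. Dividing by $n\asymp T/L$ proves the bound on $\omega$. ∎

## E Useful lemmas

**Lemma E.1** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). *Let $w=F\varepsilon$ be a finite-dimensional vector, where $\|F\|\le C$ and $\varepsilon$ has independent centered entries with sub-Gaussian norm at most $C$. For every matrix $B$ and every $t\ge1$, with probability at least $1-2e^{-t}$,*
$$
|w'Bw-Ew'Bw|\lesssim\|B\|_F\sqrt t+\|B\|t .
$$
*Consequently, for any $J$ fixed projections $P$ of rank at most $k$, $\max_P\|Pw\|^2\lesssim k+\log J+t$ with the same probability.*

The second claim follows by a union bound. Infinite sequences $\varepsilon$ are covered by truncation.

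**Lemma E.2.** *There is an orthonormal basis $\varphi_1,\dots,\varphi_{n-1}$ of $\mathbb R^{n-1}$ such that, for $x\in\mathbb R^n$,*
$$
\|Mx\|^2=\sum_{k=1}^{n-1}\frac{(\varphi_k'\Delta x)^2}{4\sin^2\{\pi k/(2n)\}}.
$$
*The weight of term $k$ is of order $n^2/k^2$. If $\Phi_k$ has rows $\varphi_1',\dots,\varphi_k'$, then*
$$
\frac n{\pi k}\|\Phi_k\Delta x\|\le\|Mx\|\le n\|\Delta x\| .
$$

*Proof.* The matrix $\Delta'\Delta$ is the Laplacian of a path. Its kernel consists of the constants, and its other eigenvalues are $4\sin^2\{\pi k/(2n)\}$. Apply the singular value decomposition of $\Delta$, together with $2a/\pi\le\sin a\le a$ on $[0,\pi/2]$. ∎

**Lemma E.3** (Davidson and Szarek, 2001). *For $r\ge k$, the smallest singular value of an $r\times k$ standard Gaussian matrix is at least $\sqrt r-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.*
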